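# The Minimax Asymptotic Regret of Preference-based Policy Learning Is 0 or 3 − 2√2 for Every Borel Total Preorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based policies treat a patient when, at the same covariates, a treated outcome is more likely to beat a control outcome than to lose to it. Parnas et al. (2026) show that such policies can be learned under a continuity assumption. We determine how well they can be learned without it. We assume only SUTVA, unconfoundedness and positivity, with Euclidean covariates, and keep the distribution fixed as the sample grows.

For outcomes ranked by a Borel total preorder, there are two cases. If the order has a real-valued utility, the regret can be driven to zero under every distribution. If it has none, as with a continuous endpoint followed by a second endpoint, the minimax limiting regret is exactly $3-2\sqrt2\approx0.172$. The lower bound holds in randomized trials. A new learner, which hedges across rounding levels of the outcome, comes arbitrarily close to it.

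We also compute the exact value for Pareto dominance and for hierarchies with a clinical margin on the first endpoint. With such a margin and at least three real endpoints, no learner has a better worst case than a coin toss.

## 1 Introduction

Policies based on the conditional average treatment effect come with a basic guarantee. For bounded outcomes, nearest-neighbor regression is consistent under every distribution (Stone, 1977). Enough data therefore always lead to a nearly optimal policy.

Parnas et al. (2026) replace the average effect by the *Conditional Preference Treatment Effect* (CPTE), which only requires that outcomes can be compared. This covers the hierarchical outcomes of the Win Ratio (Pocock et al., 2011) and of Generalized Pairwise Comparisons (Buyse, 2010). Their Theorem 2 proves that a nearest-neighbor estimator of the CPTE is consistent, provided that the expected preference between two patients is continuous in their covariates. Consistency of the plug-in policy follows.

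That assumption can fail in simple models. Suppose the first endpoint is time alive during a planned follow-up, and the length of follow-up is a covariate. Two survivors with identical covariates tie on this endpoint, so the second endpoint decides. Two survivors with almost identical covariates do not tie, and the second endpoint is never consulted. An analyst who knows this mechanism can correct for it. We ask how close one method can come to correcting for all such mechanisms, and we give an exact answer.

**Related work.** The closest results are the consistency theorem of Parnas et al. (2026) and the matching results of Even and Josse (2025). Neither gives a lower bound on regret. Stute (1994) proves universal consistency of conditional U-statistics at almost every tuple of independent covariates. This does not cover the CPTE, which is evaluated on the diagonal.

Our lower bound hides randomness in a rapidly varying function of the covariate. The idea comes from work on the hardness of conditional independence testing (Shah and Peters, 2020). Pointwise versions of that hardness are studied by Boeken et al. (2026) and Sutherland (2026), and general criteria for consistent testing by Dembo and Peres (1994). We do not claim the hiding idea as new. Our contribution is the exact price that it imposes on decisions, with a learner showing that no construction can impose more.

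The learner combines comparisons across resolutions, in the manner of Lepski (1990), with the minimax-regret allocation of Manski (2009). Utility representation goes back to Debreu (1954). We use the structure theorem for Borel orders of Harrington, Marker and Shelah (1988), refined by Louveau (1989).

**Outline of the paper and contributions.** Section 2 defines the minimax asymptotic regret. Section 3 computes it for all Borel total preorders and for two families of other rules. It also shows that the existing plug-in policy can have limiting regret arbitrarily close to 1. Sections 4 and 5 give the general lower and upper bounds behind these values. Proofs are in the appendices.

## 2 Setting

**Causal assumptions.** We observe $n$ i.i.d. triples $(X_i,T_i,Y_i)$ with $X_i\in\mathbb R^d$, $T_i\in\{0,1\}$ and $Y_i$ in a standard Borel space $\mathcal Y$. Let $\mathcal P$ be the set of all laws satisfying:

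- *SUTVA:* $Y=Y(T)$.
- *Unconfoundedness:* $(Y(0),Y(1))$ is independent of $T$ given $X$.
- *Positivity:* $e(x)=\mathbb P(T=1\mid X=x)$ is bounded away from 0 and 1.

Write $P_t^x$ for the law of $Y(t)$ given $X=x$.

**Preference-based framework.** A known Borel function $w(y|y')\in[0,1]$ scores $y$ against $y'$. Its *net score* is $a(y,y')=w(y|y')-w(y'|y)$. For a bounded kernel $b$, put
$$Q_b(x,x')=\iint b(y,y')\,P_1^x(dy)\,P_0^{x'}(dy').$$
The CPTE is $Q_w(x,x)$, and the conditional net benefit is $\delta(x)=Q_a(x,x)$.

A policy $\pi:\mathbb R^d\to[0,1]$ gives the probability of treating. For the preference policy value of Parnas et al., the regret against the optimal rule $\mathbf 1\{\delta>0\}$ is
$$\mathrm{Reg}_P(\pi)=\mathbb E\,\ell(\pi(X),\delta(X)),\qquad \ell(p,\delta)=\max(\delta,0)-p\delta .$$
A *learner* is a sequence of measurable, possibly randomized, maps from samples to policies $\hat\pi_n$. Thresholding $\hat\pi_n$ at an independent uniform variable gives a $\{0,1\}$-valued policy with the same expected regret.

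**Definition 1 (Minimax asymptotic regret).**
$$\mathcal R(w)=\inf_{(\hat\pi_n)}\ \sup_{P\in\mathcal P}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{Reg}_P(\hat\pi_n).$$

The law $P$ does not depend on $n$, so a learner may converge as slowly as it likes. The coin toss $\pi\equiv1/2$ shows that $\mathcal R(w)\le1/2$.

## 3 Minimax Regret of Preference-based Policies

### 3.1 Totally ordered outcomes

A *total preorder* $\succeq$ is a complete and transitive relation. Its net score equals $1$, $0$ or $-1$ according as $y\succ y'$, $y\sim y'$ or $y\prec y'$. Both $w=\mathbf 1\{y\succ y'\}$ and the version that counts ties as one half have this net score.

A *utility* is a map $\varphi:\mathcal Y\to\mathbb R$ with $y\succeq y'\iff\varphi(y)\ge\varphi(y')$. A hierarchy of real endpoints has a utility if all endpoints but the last take finitely many values. The lexicographic order on $\mathbb R\times\{0,1\}$ has none, because the intervals $(\varphi(s,0),\varphi(s,1))$ would be uncountably many and disjoint.

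**Theorem 1.** *Let $a$ be the net score of a Borel total preorder.*

1. *If the preorder has a utility, then $\mathcal R(w)=0$, and a single learner has expected regret tending to 0 under every $P\in\mathcal P$.*
2. *If it has no utility, then $\mathcal R(w)=3-2\sqrt2$.*

*The lower bound already holds over randomized trials with $e\equiv1/2$, uniform covariates, and $Y(0)$ independent of $Y(1)$ given $X$.*

Thus outcomes that can be ranked but not quantified are exactly those for which universal policy learning fails. The size of the failure is the same for two endpoints as for any larger number.

Under the conditional independence in the theorem, the CPTE equals the conditional expectation of the individual effect $w(Y(1)|Y(0))$. The obstruction is therefore separate from the identifiability problem that motivates the CPTE.

### 3.2 Examples beyond total orders

Let $\mathcal Y=\mathbb R^D$. Under *Pareto dominance*, $y$ beats $y'$ if $y\ge y'$ coordinatewise and $y\ne y'$.

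Under a *hierarchy with margin* $\tau>0$, $y$ wins if $y^1-y'^1>\tau$ and loses if $y^1-y'^1<-\tau$. Otherwise the remaining endpoints are compared lexicographically. In both cases, pairs that neither win nor lose have net score 0.

**Theorem 2.** *The minimax asymptotic regret takes the following values.*

| Preference on $\mathbb R^D$ | Endpoints | $\mathcal R(w)$ |
|---|---|---|
| Lexicographic order | $D\ge2$ | $3-2\sqrt2\approx0.172$ |
| Pareto dominance | $D=2$ | $7-4\sqrt3\approx0.072$ |
| Pareto dominance | $D\ge3$ | $3-2\sqrt2$ |
| Hierarchy with margin | $D=1$ | $5-2\sqrt6\approx0.101$ |
| Hierarchy with margin | $D=2$ | $1/4$ |
| Hierarchy with margin | $D\ge3$ | $1/2$ |

*Each lower bound holds over the trials described in Theorem 1, even if $x\mapsto P_0^x$ and $x\mapsto P_1^x$ are required to be weakly continuous.*

### 3.3 The plug-in policy

The plug-in policy of Parnas et al. averages $a(Y_i,Y_j)$ over the $k$ treated patients $i$ and the $k$ controls $j$ nearest to $x$. It treats when this average is positive.

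**Proposition 1.** *Order $\mathbb R\times\{0,1\}$ lexicographically and fix $t\in(1/2,1)$. Let $X$ be uniform on $[1,2]$, let $e\equiv1/2$, and let $Y(0)=(X,0)$. Independently of $X$, let $Y(1)=(X,1)$ with probability $t$, and $Y(1)=(0,0)$ otherwise. If $k\to\infty$ and $k/n\to0$, the expected regret of the plug-in policy tends to $2t-1$.*

This is the follow-up example of the introduction. With $t=0.99$, treatment benefits 99% of patients, and the plug-in policy eventually treats almost nobody.

## 4 The Lower Bound

Suppose a learner cannot tell whether the net benefit is $v>0$ or $-u<0$. Its best choice is to treat with probability $v/(u+v)$, at a regret of $uv/(u+v)$. Accordingly, define
$$G(\alpha,\beta)=\frac{|\alpha\beta|}{|\alpha|+|\beta|}\ \text{ if }\alpha\beta<0,\qquad G(\alpha,\beta)=0\ \text{ otherwise}.$$

**Definition 2 (Type).** Let $y_0,y_1:[0,1]\to\mathcal Y$ be Borel curves. We say that $y_1$ has *type* $(\alpha,\beta)$ against $y_0$ if, for all $s$ and all $s'\ne s$,
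$$a(y_1(s),y_0(s))=\alpha,\qquad \tfrac12\big[a(y_1(s),y_0(s'))+a(y_1(s'),y_0(s))\big]=\beta .$$

The net benefit is $\alpha$ when the covariates determine $s$ exactly. It is $\beta$ when they determine $s$ up to continuous noise, however small.

**Proposition 2.** *Take two curves that have types against the same $y_0$. For every point $(\alpha,\beta)$ on the segment joining their types, $\mathcal R(w)\ge G(\alpha,\beta)$.*

For the lexicographic order, $y_1(s)=(s,1)$ has type $(1,0)$ against $y_0(s)=(s,0)$. A constant outcome below all of these has type $(-1,-1)$. Mixing the two with weights $t$ and $1-t$ gives
$$\mathcal R(w)\ge\frac{(2t-1)(1-t)}{t},$$
and the right side equals $3-2\sqrt2$ at $t=1/\sqrt2$.

## 5 The Hedged Policy

Rounding the outcomes to a fixed precision makes the net benefit estimable. The difficulty is that the data cannot certify a precision as sufficient. They can, however, show it to be *insufficient*, because a sufficient precision restricts what finer precisions can report.

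**Definition 3 (Rounding scheme).** Let $K\subset[-1,1]^2$ be closed and convex. A *$K$-scheme* consists of the following, for each $m\ge1$:

- a Borel map $r_m$ from $\mathcal Y$ to a countable set of labels;
- a kernel $a_m$ with values in $[-1,1]$ that depends only on the two labels;
- a Borel set $E_m\subset\mathcal Y^2$, where the $E_m$ increase to $\mathcal Y^2$.

For all $m'\ge m$ we require:

**(S1)** $a_{m'}=a$ on $E_m$.

**(S2)** If $(y_1,y_0)$ and $(y_1',y_0')$ lie in $E_m$, and $r_m(y_t)=r_m(y_t')$ for $t=0,1$, then
$$\Big(a(y_1,y_0),\ \tfrac12\big[a_{m'}(y_1,y_0')+a_{m'}(y_1',y_0)\big]\Big)\in K .$$

Put $a_\infty=a$. By (S1), $a_{m'}\to a$ pointwise, so (S2) also holds for $m'=\infty$.

**The learner.** Fix $\eta>0$. Let $k\to\infty$ with $k/n\to0$, and set $M=\lfloor\sqrt k\rfloor$. Distances in $\mathbb R^2$ are in the sup norm. At a covariate value $x$:

1. Find the $k$ nearest patients in the pooled sample, breaking distance ties at random. Let $\hat\delta_m(x)$ be the average of $a_m(Y_i,Y_j)$ over treated $i$ and controls $j$ among them, or 0 if there is no such pair.
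2. *Retain* a level $m\le M$ if $\operatorname{dist}\big((\hat\delta_m,\hat\delta_{m'}),K\big)\le\eta$ for all $m'$ with $m<m'\le M$. Level $M$ is always retained.
3. Let $v$ and $u$ be the largest values of $\max(\hat\delta_m,0)$ and $\max(-\hat\delta_m,0)$ over retained levels. Treat with probability $v/(u+v)$, or $1/2$ if $u=v=0$.

**Proposition 3.** *Suppose a $K$-scheme exists. Under every $P\in\mathcal P$, this learner satisfies*
$$\limsup_n\ \mathbb E\,\mathrm{Reg}_P(\hat\pi_n)\le\max_KG+\eta .$$
*Hence $\mathcal R(w)\le\max_KG$. If $K$ is the diagonal, the rule $\mathbf 1\{\hat\delta_\infty>0\}$ has expected regret tending to 0.*

For a total preorder one can take $K=\{|2\beta-\alpha|\le1\}$. The reason is transitivity: if the treated outcome wins in each of two pairs, it must also win in one of the two pairs formed by exchanging the controls.

## 6 Conclusion

For totally ordered outcomes, the continuity assumption of Parnas et al. can be dispensed with exactly when the order has a utility. Otherwise, the worst-case limiting regret can be brought down from 1 to anything above $3-2\sqrt2$, and never below it.

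These are worst-case asymptotic statements, and they give no rates. The hard laws involve endpoints that the covariates determine exactly or almost exactly, with no prescribed modulus of continuity. Declaring a fixed finite precision for the outcomes removes the obstruction but changes the estimand. We do not know whether the infimum in Theorem 1(2) is attained, or whether Propositions 2 and 3 match for every rule.

## Appendix A. Proof of Proposition 2

We take $d=1$. Further covariates can be added as independent uniform noise.

Consider laws of $(X,S)$ on $[0,1]^2$ with $X$ uniform. Call such a law *sharp* if $S=f(X)$ with $f$ continuous. Call it *blurred* if $S=f(X)+\sigma U$ with $f$ continuous, $\sigma>0$, and $U$ uniform on $[0,1]$ and independent of $X$.

**Lemma 1.** *Let $\chi_n\in[0,1]$ be measurable functions of $n$ i.i.d. copies of $(X,S)$. If $\limsup_n\mathbb E\chi_n\le\theta$ under every blurred law, then $\liminf_n\mathbb E\chi_n\le\theta$ under some sharp law.*

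*Proof.* We construct sample sizes $1=n_0<n_1<\cdots$ and random continuous functions $c_1,c_2,\dots$ recursively.

Given $n_{j-1}$, split $[0,1]$ into $N_j=2^jn_{j-1}^2$ equal intervals. Choose a continuous $\psi_j:[0,1]\to[0,1]$ that vanishes at their endpoints and equals 1 outside a set of measure $1/N_j$. Toss a new fair $\{0,1\}$ coin for each interval. On that interval, let $c_j$ be the coin times $\psi_j$. Put
$$f_j=\sum_{i\le j}2^{-i}c_i .$$

The function $f_j$ has finitely many possible realizations, and each defines a blurred law $S=f_j(X)+2^{-j}U$. Choose $n_j>n_{j-1}$ so that $\mathbb E\chi_{n_j}\le\theta+1/j$ under all of them. The integers $n_j$ and $N_j$ are deterministic.

The uniform limit $f_\infty$ is continuous and defines a random sharp law. Fix $j$ and draw $X_1,\dots,X_{n_j}$. Consider the event that, for every $i>j$, these points lie in distinct intervals of level $i$ and all satisfy $\psi_i=1$. Its complement has probability at most
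$$\sum_{i>j}\frac{n_j^2+n_j}{N_i}\le2^{1-j}.$$

Condition on covariates in this event. The variables $c_i(X_l)$, for $i>j$ and $l\le n_j$, are then independent fair coins, independent of $f_j$. Therefore $f_\infty(X_l)=f_j(X_l)+2^{-j}U_l$ with i.i.d. uniform $U_l$, exactly as under the blurred law.

Averaged over the coins, the expectation of $\chi_{n_j}$ under the sharp law is thus at most $\theta+1/j+2^{1-j}$. By Fatou's lemma, some realization of the coins has $\liminf_j\mathbb E\chi_{n_j}\le\theta$. ∎

Now let $y_1,\tilde y_1$ be the two curves, and let $(\alpha,\beta)$ be the average of their types with weights $t,1-t$. We may assume $\alpha\beta<0$.

Given a sharp or blurred law, draw $S,S'$ independently from it given $X$. Set $Y(0)=y_0(S)$. Using an independent coin, set $Y(1)=y_1(S')$ with probability $t$ and $Y(1)=\tilde y_1(S')$ otherwise. Assign treatment by an independent fair coin. The potential outcomes are independent given $X$. If the curves are continuous, both maps $x\mapsto P_t^x$ are weakly continuous.

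Under a sharp law, $S=S'$, so $\delta\equiv\alpha$. Under a blurred law, $S$ and $S'$ are exchangeable and almost surely distinct given $X$, so $\delta\equiv\beta$.

Each observation can be generated from a single copy of $(X,S)$ and independent coins. For a given learner, let $\chi_n$ be the expectation of $\int_0^1\hat\pi_n(x)\,dx$ over these coins and over the learner's own randomness. It is a function of $(X_i,S_i)_{i\le n}$.

Suppose $\alpha=v>0$ and $\beta=-u<0$. For the opposite signs, replace $\chi_n$ by $1-\chi_n$. The expected regret is $u\,\mathbb E\chi_n$ under blurred laws and $v(1-\mathbb E\chi_n)$ under sharp laws.

If its limit superior is at most $\rho$ under all these laws, Lemma 1 with $\theta=\rho/u$ gives $\rho\ge v(1-\rho/u)$. Hence $\rho\ge uv/(u+v)$. ∎

## Appendix B. Proof of Proposition 3

Let $X$ be a fresh covariate, and let $\mathcal N$ index its $k$ nearest neighbors. We use Stone's approximation lemma (Stone, 1977; Devroye et al., 1996, Chapter 5): if $k/n\to0$, then for every bounded Borel $f$,
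$$\mathbb E\,\frac1k\sum_{i\in\mathcal N}|f(X_i)-f(X)|\to0.\tag{1}$$
Write $\operatorname{avg}$ for the average over ordered pairs $i\ne j$ in $\mathcal N$, and put $Q_m=Q_{a_m}$.

**Step 1: sampling noise.** We claim that
$$\max_{m\in\{1,\dots,M,\infty\}}\big|\hat\delta_m(X)-\operatorname{avg}Q_m(X_i,X_j)\big|=o_P(1).\tag{2}$$

For $|b|\le1$, let $H_b=\operatorname{avg}\,T_i(1-T_j)\,b(Y_i,Y_j)$, so that $\hat\delta_m=H_{a_m}/H_1$. Condition on the covariates and on $\mathcal N$.

Changing one $(T_i,Y_i)$ changes $H_b$ by at most $2/k$. By the Efron–Stein inequality, its conditional variance is at most $2/k$. Over the $M+2$ kernels involved, the expected maximal deviation from the conditional means is at most $\sqrt{2(M+2)/k}\to0$.

The conditional mean of $H_b$ differs from $e(X)(1-e(X))\operatorname{avg}Q_b(X_i,X_j)$ by at most $\frac2k\sum_{i\in\mathcal N}|e(X_i)-e(X)|$. This bound does not depend on $b$, and it is $o_P(1)$ by (1). Dividing by $H_1$ and using positivity gives (2).

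**Step 2: a coupling.** Fix $m$. Define
$$\varepsilon_m(x)=(P_1^x\otimes P_0^x)(E_m^c),$$
and let $\Delta_m(x,x')$ be the sum over $t\in\{0,1\}$ of the total variation distances between the laws of $r_m$ under $P_t^x$ and $P_t^{x'}$.

For each $t$, couple $Y_t\sim P_t^x$ and $Y_t'\sim P_t^{x'}$ so that their labels agree with maximal probability. Take the two couplings independent of each other.

The vector in (S2), evaluated at these outcomes, lies in $K$ except with probability $\varepsilon_m(x)+\varepsilon_m(x')+\Delta_m(x,x')$ or less. Distance to $K$ is convex, and is at most 2 on the square. Jensen's inequality gives, for $m\le m'\le\infty$,
$$\operatorname{dist}\Big(\big(\delta(x),\tfrac12[Q_{m'}(x,x')+Q_{m'}(x',x)]\big),K\Big)\le2\big[\varepsilon_m(x)+\varepsilon_m(x')+\Delta_m(x,x')\big].\tag{3}$$

**Step 3: a sufficient level is retained.** The total variation distance between the label laws at $X$ and $X_i$ has the form $\sum_l(p_l(X)-p_l(X_i))^+$. Its $l$-th term is at most $p_l(X)$. By (1) and dominated convergence,
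$$\frac1k\sum_{i\in\mathcal N}\Delta_m(X_i,X)=o_P(1).$$

Average (3) over pairs of neighbors. Use convexity, the triangle inequality for $\Delta_m$, (1) applied to $\delta$ and $\varepsilon_m$, and (2). This yields
$$\max_{m'\in\{m,\dots,M,\infty\}}\operatorname{dist}\big((\delta(X),\hat\delta_{m'}(X)),K\big)\le4\varepsilon_m(X)+o_P(1).\tag{4}$$

Since $a_m$ depends only on labels,
$$|Q_m(X_i,X_j)-Q_m(X,X)|\le2\Delta_m(X_i,X)+2\Delta_m(X_j,X).$$
By (S1), $|Q_m(X,X)-\delta(X)|\le2\varepsilon_m(X)$. Therefore
$$|\hat\delta_m(X)-\delta(X)|\le2\varepsilon_m(X)+o_P(1).\tag{5}$$

By (4) and (5), the probability that $6\varepsilon_m(X)<\eta$ and level $m$ is not retained tends to 0.

**Step 4: every retained level has small loss.** Let $p$ be the treatment probability chosen by the learner. Every retained $\hat\delta_m$ lies in $[-u,v]$. Hence $\ell(p,\hat\delta_m)\le uv/(u+v)$, where the right side is read as 0 if $uv=0$.

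If $u,v>0$, they are attained at two distinct retained levels $m_1<m_2$. Thus
$$\frac{uv}{u+v}=G(\hat\delta_{m_1},\hat\delta_{m_2}),$$
and this pair is within $\eta$ of $K$.

The two partial derivatives of $uv/(u+v)$ are nonnegative and sum to at most 1. So $G$ is 1-Lipschitz in the sup norm. It follows that $\ell(p,\hat\delta_m)\le\max_KG+\eta$ for every retained $m$.

**Step 5: conclusion.** The loss $\ell$ is at most 1 and is 1-Lipschitz in $\delta$. Steps 3 and 4 give, for every fixed $m$,
$$\limsup_n\mathbb E\,\mathrm{Reg}_P(\hat\pi_n)\le\max_KG+\eta+2\,\mathbb E\,\varepsilon_m(X)+\mathbb P\big(6\varepsilon_m(X)\ge\eta\big).$$
The last two terms vanish as $m\to\infty$, because $E_m\uparrow\mathcal Y^2$.

If $K$ is the diagonal, (4) gives $|\hat\delta_\infty(X)-\delta(X)|\le8\varepsilon_m(X)+o_P(1)$ for every $m$. Hence $\mathbb E|\hat\delta_\infty(X)-\delta(X)|\to0$. This quantity bounds the expected regret of $\mathbf 1\{\hat\delta_\infty>0\}$. ∎

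## Appendix C. Proof of Theorem 1

For $\kappa>1$, set
$$K_\kappa=\{(\alpha,\beta)\in[-1,1]^2:|\kappa\beta-\alpha|\le\kappa-1\}.$$

**Lemma 2.** *We have $\max_{K_\kappa}G=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for $1<\kappa\le4$. The maximum is attained at $(\sqrt\kappa-1,\ 1/\sqrt\kappa-1)$, which lies on the line $1+\alpha=\kappa(1+\beta)$ through $(-1,-1)$.*

*Proof.* If $\alpha\beta<0$, put $v=|\alpha|$ and $u=|\beta|$. Then $v+\kappa u\le\kappa-1$. By Cauchy–Schwarz,
$$(1/v+1/u)(v+\kappa u)\ge(1+\sqrt\kappa)^2.$$
Hence $G\le(\kappa-1)/(1+\sqrt\kappa)^2$, with equality at the stated point. ∎

For $\kappa=2$, $3/2$ and $4/3$, the maxima are $3-2\sqrt2$, $5-2\sqrt6$ and $7-4\sqrt3$.

We use the following theorem of Harrington, Marker and Shelah (1988). For this formulation, see also Kanovei and Lyubetsky (2014, Theorem 3(I) and the remark after it).

> For every Borel total preorder on a standard Borel space $\mathcal Y$, there are a countable ordinal $\lambda$ and a Borel map $F:\mathcal Y\to\{0,1\}^\lambda$ such that $y\succeq y'$ if and only if $F(y)\ge_{\rm lex}F(y')$.

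The next lemma is a version for preorders of a known dichotomy (Louveau, 1989). We include its proof.

**Lemma 3.** *If the preorder has a utility, it has a Borel utility. If it has none, there are curves of types $(1,0)$ and $(-1,-1)$ against a common curve $y_0$.*

*Proof.* For $\nu<\lambda$, let $\Sigma_\nu$ be the set of $\sigma\in\{0,1\}^\nu$ such that both $\sigma0$ and $\sigma1$ are initial segments of values of $F$. It is analytic.

Suppose first that every $\Sigma_\nu$ is countable. List their elements as $\sigma_1,\sigma_2,\dots$, and let $z_j\in\{0,1\}^\lambda$ be $\sigma_j1$ followed by zeros. If $y\succ y'$, the longest common initial segment of $F(y)$ and $F(y')$ is some $\sigma_j$. Then $F(y)\ge_{\rm lex}z_j>_{\rm lex}F(y')$. So
$$\varphi(y)=\sum_j2^{-j}\,\mathbf 1\{F(y)\ge_{\rm lex}z_j\}$$
is a Borel utility.

Suppose instead that some $\Sigma_\nu$ is uncountable. It contains a Cantor set, so it carries a nonatomic probability measure $\mu$. The Jankov–von Neumann theorem gives $\mu$-measurable selections $y_0(\sigma),y_1(\sigma)$ such that $F(y_t(\sigma))$ begins with $\sigma t$ (Kechris, 1995, Theorems 29.1 and 18.1). They are Borel on a Borel set $B\subset\Sigma_\nu$ of full measure.

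For $\sigma<_{\rm lex}\sigma'$ in $B$,
$$y_0(\sigma)\prec y_1(\sigma)\prec y_0(\sigma')\prec y_1(\sigma').\tag{6}$$
A utility would give uncountably many disjoint open intervals, so none exists.

By Fubini's theorem, there is $\sigma_*\in B$ such that $\{\sigma\in B:\sigma>_{\rm lex}\sigma_*\}$ has positive measure. This set is Borel and uncountable, so we can parametrize it by $[0,1]$ through a Borel isomorphism. By (6), $y_1$ has type $(1,0)$ against $y_0$, and the constant curve $y_0(\sigma_*)$ has type $(-1,-1)$. ∎

**Part 1.** Let $\varphi$ be a Borel utility. Take $r_m(y)=\lfloor2^m\varphi(y)\rfloor$, and let $a_m$ be the sign of the difference of labels. Let $E_m$ consist of the pairs that are tied or have different labels. These sets increase to $\mathcal Y^2$, and (S1) holds.

Consider two pairs as in (S2). If $r_m(y_1)\ne r_m(y_0)$, all the comparisons in (S2) have the same sign. Otherwise both pairs are exact ties, and the two crossed comparisons cancel. So this is a scheme with $K$ the diagonal, and Proposition 3 applies.

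**Part 2, lower bound.** The segment from $(-1,-1)$ to $(1,0)$ contains the maximizer of Lemma 2 for $\kappa=2$. Lemma 3 and Proposition 2 give $\mathcal R(w)\ge3-2\sqrt2$. The laws built in Appendix A are trials of the stated form.

**Part 2, upper bound.** Choose finite sets $J_m$ increasing to $\lambda$. Let $r_m(y)$ be the restriction of $F(y)$ to $J_m$. Let $a_m$ be the net score of the total preorder $\succeq_m$ that compares these labels lexicographically.

Let $E_m$ consist of the pairs whose images under $F$ are equal or first differ at a coordinate in $J_m$. These sets increase to $\mathcal Y^2$, and (S1) holds.

Take two pairs as in (S2), and write $(\alpha,\beta)$ for the resulting vector. By (S1) and equality of labels, both pairs have score $\alpha$ under $a_{m'}$.

- If $\alpha=0$, both pairs are tied under $\succeq_{m'}$. The crossed comparisons cancel, and $\beta=0$.
- If $\alpha=1$, then either $y_1\succ_{m'}y_0'$, or $y_1'\succ_{m'}y_0'\succeq_{m'}y_1\succ_{m'}y_0$. One crossed comparison is a win, so $\beta\ge0$.
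- If $\alpha=-1$, the same argument gives $\beta\le0$.

In every case $(\alpha,\beta)\in K_2$. Proposition 3 and Lemma 2 give $\mathcal R(w)\le3-2\sqrt2$. ∎

## Appendix D. Proof of Theorem 2

Rescale the first endpoint so that $\tau=1$. Each rule then has the form $a(y,y')=A(y-y')$, where $A(\xi)$ depends only on the integers $\lfloor\xi^j\rfloor$ and $\lceil\xi^j\rceil$ for $j\le D$.

For $\xi\in(\frac12\mathbb Z)^D$ and $h\in\{-1,0,1\}^D$, put
$$\Theta(\xi,h)=\Big(A(\xi),\ \tfrac12\big[A(\xi+h/4)+A(\xi-h/4)\big]\Big).$$

**Lemma 4.** *For any rule of this form:*

- *(a) $\mathcal R(w)\ge G$ at every point of the segment from $\Theta(\xi,h)$ to $\Theta(\xi',h)$. The hard laws can be taken weakly continuous in $x$.*
- *(b) If a closed convex set $K\subset[-1,1]^2$ contains every $\Theta(\xi,h)$, then $\mathcal R(w)\le\max_KG$.*

*Proof.* (a) The continuous curve $y_1(s)=\xi+sh/4$ has type $\Theta(\xi,h)$ against $y_0(s)=sh/4$. Apply Proposition 2 and its proof.

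(b) Let $r_m$ round each coordinate down to a multiple of $2^{-m}$, and put $a_m(y,y')=A(r_m(y)-r_m(y'))$. Let $E_m$ be the set of pairs $(y_1,y_0)$ such that, in each coordinate, either the exact difference is an integer or the difference of labels is not.

Rounding preserves integer differences. If a difference of labels is not an integer, then any two numbers with those labels have their difference in the same open interval between consecutive integers. Hence the $E_m$ increase to $\mathcal Y^2$, and (S1) holds.

Take two pairs as in (S2), and consider each coordinate $j$.

- If the difference of labels is not an integer, let $\xi^j$ be the midpoint of that open interval and set $h^j=0$.
- If it is an integer $\xi^j$, both exact differences equal $\xi^j$. The crossed differences after rounding at level $m'$ are $\xi^j+\epsilon$ and $\xi^j-\epsilon$, where $\epsilon=r_{m'}(y_0^j)-r_{m'}(y_0'^j)\in(-1,1)$. Set $h^j=\operatorname{sign}\epsilon$.

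The vector in (S2) is then $\Theta(\xi,h)\in K$, and Proposition 3 applies. ∎

We now compute each row. Write $(\alpha,\beta)=\Theta(\xi,h)$. Since $A$ is odd, the upper bounds need only be checked for $\alpha\ge0$. For every rule and every $h$, the point $\xi=(-\frac32,\dots,-\frac32)$ gives $(-1,-1)$. Unlisted coordinates below are zero.

**Lexicographic order.** The upper bound follows from Theorem 1. For the lower bound, $h=(1,0)$ and $\xi=(0,1)$ give $(1,0)$. Join this to $(-1,-1)$ and use Lemma 2 with $\kappa=2$.

**Pareto dominance.** If $\alpha=0$, then either $\xi=0$ or $\xi$ has coordinates of both signs. In both cases $\beta=0$. If $\alpha=1$, both $\xi\pm h/4$ keep a positive coordinate, so $\beta\ge0$. All points therefore lie in $K_2$.

For $D\ge3$, $h=(1,-1,0)$ and $\xi=(0,0,1)$ give $(1,0)$. Joining this to $(-1,-1)$ attains $3-2\sqrt2$.

For $D=2$ and $\alpha=1$, at most one coordinate of $\xi$ vanishes. One of $\xi\pm h/4$ is then a win, so $\beta\ge1/2$. All points therefore lie in $K_{4/3}$. The choice $h=(1,0)$, $\xi=(0,1)$ gives $(1,\frac12)$, and joining it to $(-1,-1)$ attains $7-4\sqrt3$.

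**Margin, $D=1$.** Every point is diagonal or equals $(0,\pm\frac12)$. After exchanging the two coordinates, which leaves $G$ unchanged, all points lie in $K_{3/2}$. The choice $h=\xi=1$ gives $(0,\frac12)$, and joining it to $(-1,-1)$ attains $5-2\sqrt6$.

**Margin, $D=2$.** If $\alpha=1$, then either $\xi^1>1$, or $|\xi^1|\le1$ and $\xi^2>0$. In both cases at least one of $\xi\pm h/4$ is a win, so $\beta\ge0$. All points therefore satisfy $|\alpha-\beta|\le1$. On that set, $G\le|\alpha-\beta|/4\le1/4$.

With $h=(1,-1)$, the point $\xi=(-1,1)$ gives $(1,0)$ and the point $\xi=(-1,0)$ gives $(0,-1)$. At their midpoint, $G=1/4$.

**Margin, $D\ge3$.** The choice $h=(1,-1,0)$, $\xi=(-1,0,1)$ gives $(1,-1)$, where $G=1/2$. The coin toss gives the matching upper bound. ∎

## Appendix E. Proof of Proposition 1

Here $\delta\equiv2t-1>0$. Fix $x\in(1,2)$. In each arm, consider the distance from $x$ to the $(k+1)$-th nearest patient. With probability tending to 1, both distances exist and are smaller than the distance from $x$ to $\{1,2\}$.

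Condition on these two distances. The covariates of the $k$ treated neighbors and the $k$ control neighbors, listed in random order, are then independent. In each arm they are uniform on an interval centered at $x$.

A treated patient with outcome $(X_i,1)$ beats a control exactly when $X_i\ge X_j$. By symmetry, this has probability $1/2$. A treated patient with outcome $(0,0)$ always loses.

The estimated net benefit therefore has conditional mean $-(1-t)$. Its conditional variance is $O(1/k)$, because comparisons involving disjoint patients are independent. So the probability of treating at $x$ tends to 0. By dominated convergence, the expected regret tends to $2t-1$. ∎
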